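# Neural Fisher Discriminant Analysis: A Short Proof of Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Fisher Discriminant Analysis (NFDA) seeks the two-layer network whose outputs maximize Fisher's ratio of between-class to within-class variance. Bartan and Pilanci showed that an optimal ReLU network is obtained by running linear discriminant analysis on lifted features and then solving a linear program. We give a self-contained proof in two paragraphs, by reading off signs at the two ends of a ray. The proof uses no intermediate relaxations and no theory of singular cones. It also solves the linear program in closed form and applies column by column to multiclass problems.

## 1. Introduction

This paper gives a short proof of the main result of Bartan & Pilanci (2022, Theorem 3.1). Fisher's Linear Discriminant Analysis (FLDA) finds the linear projection that best separates labeled samples (Fisher, 1936), and NFDA replaces the projection by a two-layer network. The theorem says that this non-convex problem is solved exactly by FLDA on masked copies of the data, followed by a linear program (LP) that recovers the weights.

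The linear models on the lifted data have outputs that form a subspace of $\mathbb R^n$. To bound all networks, it is therefore enough to place the output of *one neuron* in this subspace. We do this, and also recover the weights, using the ray $w+th$, $t>0$, where $h$ is orthogonal to no nonzero sample:

- For small $t$, the ray keeps the signs of $Xw$ and breaks its ties. This makes a neuron a lifted linear model.
- For large $t$, the ray takes the signs of $Xh$. This makes each block of a lifted linear model a difference of two neurons.

We prove the theorem for arbitrary data, with the original algorithm and width threshold. The original statement presupposes that the LP has a solution. We exhibit one whenever the masks come from vectors without ties, as Gaussian vectors do almost surely. Section 5.1 shows that otherwise there may be none.

### 1.1. Related Work

The algorithms, and the plan of matching an upper and a lower bound, are due to Bartan & Pilanci (2022). The masks and their sign constraints come from Pilanci & Ergen (2020), and neurons with a separate gate from Fiat et al. (2019). The original proof first makes the gates free variables, then absorbs the second layer, enumerates the gates, and merges neurons with equal masks. This passes through two relaxed problems, and the multiclass case adds a third relaxation. Solvability of the LP is not proved there. The decomposition is attributed to Mishkin et al. (2022).

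The simplest complete argument that we know of adds the results of the latter paper. It attaches a cone $\mathcal K$ to each mask and calls it singular if $\mathcal K-\mathcal K\ne\mathbb R^d$. It then shows that each singular cone lies in a non-singular one (Proposition 3.2) and that singular cones can be removed from the convex training program (Theorem 3.3). Its closed-form decomposition assumes full row rank (Proposition 3.4). We use none of these results. A subspace inclusion replaces the relaxations and the merging, small $t$ replaces cone containment and elimination, and large $t$ gives the decomposition.

Neither end of the ray is a new device. Breaking ties by perturbation is standard (e.g., Edelsbrunner & Mücke, 1990). Moving a vector into a cone by adding a multiple of an interior point is textbook convexity, and Kim & Pilanci (2024, Proposition 4.3) give a quantitative version for these cones. Our contribution is to reduce the whole theorem to these two sign checks.

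Section 3.3 extends a construction of Kim & Pilanci (2024, Proposition 3.1) to data with parallel samples. The quadratic lifting is from Bartan & Pilanci (2021). FLDA with singular scatter matrices is classical (Ye, 2005; Ye & Xiong, 2006).

### 1.2. Notation

The nonzero matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^T$, and $e_k$ is the $k$th unit vector. Inequalities, absolute values, activations and $(t)_+=\max(0,t)$ act entrywise. The *mask* of $h\in\mathbb R^d$ is
$$D(h)=\operatorname{Diag}(\mathbb 1[Xh\ge0]).$$
We call $h$ *generic* if $x_i^Th\neq0$ for every nonzero $x_i$. Generic vectors exist, since finitely many hyperplanes do not cover $\mathbb R^d$. A ratio $A/B$ of nonnegative numbers is $0$ if $A=0$, and $+\infty$ if $A>0=B$.

## 2. Preliminaries

Bartan and Pilanci write the FLDA solution with a matrix inverse. Lifted scatter matrices are usually singular, so we recall the solution in a form that covers this case too.

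### 2.1. Fisher's Linear Discriminant Analysis

Suppose there are two classes, each with at least two samples. If $z\in\mathbb R^n$ has sample mean $\beta_k$ and sample variance $\sigma_k^2$ on class $k$, put
$$J(z)=\frac{(\beta_0-\beta_1)^2}{\sigma_0^2+\sigma_1^2}.$$
An *FLDA solution* for a feature matrix $\bar X$ is any maximizer $\bar w^*$ of
$$J(\bar X\bar w)=\frac{(\delta^T\bar w)^2}{\bar w^TS\bar w}.$$
Here $\delta$ is the difference of the class means of the rows of $\bar X$, and $S$ is the sum of their class covariance matrices.

Any solution of $S\bar w^*=\delta$ is an FLDA solution. Indeed, Cauchy–Schwarz gives $(\delta^T\bar w)^2\le(\bar w^{*T}S\bar w^*)(\bar w^TS\bar w)$, with equality at $\bar w=\bar w^*$. If the system has no solution, then $\delta$ is not orthogonal to $\ker S$, and some $\bar w^*\in\ker S$ attains $J=+\infty$.

### 2.2. Multiclass Fisher's LDA

Suppose there are $K$ classes with sizes $n_k$ and labels $y_i$. Let $F\in\mathbb R^{n\times(K-1)}$ have rows $f_i^T$, with class means $\mu_k$ and overall mean $\mu$. Put
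$$J(F)=\frac{\det\sum_k n_k(\mu_k-\mu)(\mu_k-\mu)^T}{\det\sum_i(f_i-\mu_{y_i})(f_i-\mu_{y_i})^T}.\tag{1}$$
Let $S_B$ and $S_W$ be the same two sums formed from the rows of $\bar X$. An FLDA solution is any maximizer $\bar W^*$ of
$$J(\bar X\bar W)=\frac{\det(\bar W^TS_B\bar W)}{\det(\bar W^TS_W\bar W)}.$$
For invertible $S_W$, the leading $K-1$ eigenvectors of $S_W^{-1}S_B$ form a solution. The appendix constructs one in all cases.

## 3. Neural Fisher Discriminant Analysis for Binary Class Problems

A network of width $m$ with activation $g$ has the output vector
$$z(\theta)=\sum_{j=1}^m g(Xw_j^{(1)})\,w_j^{(2)},\qquad w_j^{(1)}\in\mathbb R^d,\quad w_j^{(2)}\in\mathbb R,$$
where $\theta$ collects the weights. The NFDA problem is
$$\max_\theta\ J(z(\theta)).\tag{2}$$
Theorems 3.1, 3.2, 4.1 and 4.2 are numbered as their counterparts in Bartan & Pilanci (2022).

### 3.1. ReLU Activation

Let $g(t)=(t)_+$. Call a list of gates $\bar h_1,\dots,\bar h_P\in\mathbb R^d$ *complete* if the masks $D_j=D(\bar h_j)$ include the mask of every generic vector. This allows both the list of all masks and the list of masks that Gaussian sampling can produce.

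> **Algorithm 1** (Bartan & Pilanci, 2022). Binary NFDA for ReLU activation
>
> **Input:** labeled data and a complete list of gates.
>
> 1. Form $\bar X=[D_1X\ \cdots\ D_PX]$.
> 2. Compute an FLDA solution $\bar w^*$ for $\bar X$, with blocks $w_1^*,\dots,w_P^*\in\mathbb R^d$.
> 3. For each $j$, find a solution $u_j^*,v_j^*$ of the LP
> $$u_j-v_j=w_j^*,\qquad(2D_j-I)Xu_j\ge0,\qquad(2D_j-I)Xv_j\ge0.\tag{3}$$
>
> **Output:** the neurons $(u_j^*,1)$ and $(v_j^*,-1)$ for $j=1,\dots,P$.

**Theorem 3.1** (Binary NFDA, ReLU activation).

*(a) For every FLDA solution and every solution of (3), the output of Algorithm 1 is a global maximizer of (2) whenever*
$$m\ge m^*=\sum_{j=1}^P\big(\mathbb 1[u_j^*\ne0]+\mathbb 1[v_j^*\ne0]\big).$$
*Zero neurons are dropped or added to reach width $m$.*

*(b) If the gates are generic, then (3) has the solution*
$$u_j^*=w_j^*+t_j\bar h_j,\qquad v_j^*=t_j\bar h_j,\qquad t_j=\max_{i:\,x_i\ne0}\frac{|x_i^Tw_j^*|}{|x_i^T\bar h_j|}.\tag{4}$$

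The next two paragraphs are the full proof.

**Upper bound.** Fix any $w\in\mathbb R^d$ and a generic $h$. For all small $t>0$, the number $x_i^Tw+t\,x_i^Th$ has the sign of $x_i^Tw$ if that is nonzero, and the sign of $x_i^Th$ otherwise. Hence $w+th$ is generic, its mask is some $D_j$, and $(Xw)_+=D_jXw$. Thus
$$(Xw)_+\in\operatorname{range}(\bar X)\quad\text{for every }w.\tag{5}$$
The output of a network of any width is a linear combination of such vectors, so it also lies in $\operatorname{range}(\bar X)$. Therefore $J(z(\theta))\le J(\bar X\bar w^*)$.

**Lower bound.** The inequalities in (3) say that $(Xu_j^*)_+=D_jXu_j^*$ and $(Xv_j^*)_+=D_jXv_j^*$. So the returned network, which has $m^*$ nonzero neurons, outputs
$$\sum_jD_jX(u_j^*-v_j^*)=\bar X\bar w^*$$
and attains the upper bound. This proves (a). For (b), the vectors in (4) differ by $w_j^*$, and the identity $(2D_j-I)X\bar h_j=|X\bar h_j|$ gives
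$$(2D_j-I)Xv_j^*=t_j|X\bar h_j|\ge0,\qquad(2D_j-I)Xu_j^*\ge t_j|X\bar h_j|-|Xw_j^*|\ge0.\qquad\square$$

If $X$ has a bias column of ones, part (b) is no restriction. Slightly increasing the bias coordinate of a gate makes it generic and preserves its mask.

### 3.2. Polynomial Activation

For completeness we also treat $g(t)=at^2+bt+c$. The original argument is already short here. We keep it and repair one step.

> **Algorithm 2** (Bartan & Pilanci, 2022). Binary NFDA for polynomial activation
>
> 1. Form $\bar X$ with rows $(a\operatorname{vec}(x_ix_i^T)^T,\ bx_i^T,\ c)$.
> 2. Compute an FLDA solution $\bar w^*=(\operatorname{vec}Z_1,Z_2,Z_4)$. Symmetrize $Z_1$, which does not change $\bar X\bar w^*$.
> 3. Compute the eigendecomposition
> $$Z^*=\begin{bmatrix}Z_1&Z_2\\Z_2^T&Z_4\end{bmatrix}=\sum_{j=1}^{\operatorname{rank}Z^*}\alpha_j\begin{bmatrix}c_j\\d_j\end{bmatrix}\begin{bmatrix}c_j\\d_j\end{bmatrix}^T,\qquad c_j\in\mathbb R^d,\ d_j\in\mathbb R.$$
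>
> **Output:** the neurons $(c_j/d_j,\ \alpha_jd_j^2)$.

**Theorem 3.2** (Binary NFDA, polynomial activation). *Whenever the output of Algorithm 2 is defined, it maximizes (2) for all $m\ge\operatorname{rank}Z^*$. If some $d_j$ vanishes but the last column of $Z^*$ is nonzero, a modified decomposition gives the same conclusion.*

The proof is in the appendix. The entry $Z_4$ only adds a constant to the output, so the last column can always be made nonzero by setting $Z_4=1$. Section 5.2 shows that this condition cannot simply be omitted.

### 3.3. Running Time

A complete list can have on the order of $n^{\operatorname{rank}(X)-1}$ gates, and the original running time is polynomial only for fixed rank. Our proof used completeness only to obtain (5), and far fewer gates achieve that.

**Proposition 3.3** (Few gates suffice). *For every $X$, a list of at most $2n+1$ generic gates satisfying (5) can be found with a number of arithmetic operations polynomial in $n$ and $d$. Theorem 3.1 holds for this list.*

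The proof is in the appendix. Together with Section 2.1 and formula (4), it solves the ReLU problem (2) for all $m\ge4n+2$ in polynomially many arithmetic operations, at any rank.

## 4. Neural Fisher Discriminant Analysis for Multiclass Problems

Now $w_j^{(2)}\in\mathbb R^{K-1}$. With $J$ as in (1), the problem is
$$\max_\theta\ J(F(\theta)),\qquad F(\theta)=\sum_{j=1}^m g(Xw_j^{(1)})\,w_j^{(2)T}.\tag{6}$$
For either activation, Bartan and Pilanci use the same $\bar X$ as in the binary case and compute a multiclass FLDA solution $\bar W^*$. They apply the binary recovery step to each column $\bar w_k^*$ and multiply the resulting second-layer weights by $e_k$. These are their Algorithms 3 and 4.

### 4.1. ReLU Activation

**Theorem 4.1** (Multiclass NFDA, ReLU activation). *Take a complete list of gates, and let $u_{j,k}^*,v_{j,k}^*$ solve (3) for column $k$ of $\bar W^*$. The network with neurons $(u_{j,k}^*,e_k)$ and $(v_{j,k}^*,-e_k)$ maximizes (6) whenever*
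$$m\ge\sum_{j,k}\big(\mathbb 1[u_{j,k}^*\ne0]+\mathbb 1[v_{j,k}^*\ne0]\big).$$
*For generic gates, formula (4) provides such solutions.*

### 4.2. Polynomial Activation

**Theorem 4.2** (Multiclass NFDA, polynomial activation). *Let $Z_k^*$ be formed from column $k$ of $\bar W^*$, and suppose that each $Z_k^*$ falls under one of the two cases of Theorem 3.2. The recovered network maximizes (6) whenever $m\ge\sum_k\operatorname{rank}Z_k^*$.*

Both theorems follow by applying the binary argument to each column, as the appendix records.

## 5. Examples

Two small datasets show why the conditions in Theorems 3.1(b) and 3.2 are present.

### 5.1. Six Points in the Plane

Let class 0 be $e_1,\ e_2,\ -e_1-e_2$, and let class 1 be their negatives. The three points sum to zero and $(t)_+-(-t)_+=t$. Every ReLU network therefore has equal class means, so $J=0$.

Now include the non-generic gate $e_2$. The lifted output $D(e_2)Xe_1$ equals $(1,0,0)$ on class 0 and $(-1,0,1)$ on class 1, and has $J=1/12$. No network attains the lifted optimum. Thus, if all masks are listed, including those with ties, the LP (3) is infeasible for every FLDA solution.

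### 5.2. Eight Points on the Line

Let $g(t)=t^2+t$, with classes $\{\pm1,\pm2\}$ and $\{\pm3,\pm4\}$. The function $Ax^2+Bx$ has
$$J=\frac{300A^2}{58A^2+60B^2}.$$
Hence the rank-one matrix $Z^*=\operatorname{Diag}(1,0)$ comes from an FLDA solution. A single neuron $(w,\gamma)$ has $A=\gamma w^2$ and $B=\gamma w$. It approaches the value $300/58$ as $w\to\infty$ but never attains it, so there is no optimal network of width $\operatorname{rank}Z^*$.

## 6. Conclusion

The optimality of ReLU NFDA follows from two sign checks on the ray $w+th$. The first places every network output in the range of the lifted matrix, and the second realizes every vector in that range when the gates are generic. The argument applies to any objective that depends only on the training outputs. It does not address penalties on the weights, since the shift (4) can enlarge their norms.

## References

Bartan, B. and Pilanci, M. Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time. arXiv:2101.02429, 2021.

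Bartan, B. and Pilanci, M. Neural Fisher discriminant analysis: Optimal neural network embeddings in polynomial time. In *ICML*, PMLR 162, pp. 1647–1663, 2022.

Edelsbrunner, H. and Mücke, E. P. Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics*, 9(1):66–104, 1990.

Fiat, J., Malach, E., and Shalev-Shwartz, S. Decoupling gating from linearity. arXiv:1906.05032, 2019.

Fisher, R. A. The use of multiple measurements in taxonomic problems. *Annals of Eugenics*, 7(2):179–188, 1936.

Kim, S. and Pilanci, M. Convex relaxations of ReLU neural networks approximate global optima in polynomial time. In *ICML*, 2024. arXiv:2402.03625.

Mishkin, A., Sahiner, A., and Pilanci, M. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. In *ICML*, 2022. arXiv:2202.01331.

Pilanci, M. and Ergen, T. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. In *ICML*, pp. 7695–7705, 2020.

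Ye, J. Characterization of a family of algorithms for generalized discriminant analysis on undersampled problems. *JMLR*, 6:483–502, 2005.

Ye, J. and Xiong, T. Computational and theoretical analysis of null space and orthogonal linear discriminant analysis. *JMLR*, 7:1183–1204, 2006.

## A. Proofs

Theorem 3.1 was proved in Section 3.1 and uses nothing from this appendix.

*Proof of Theorem 3.2.* For a symmetric matrix $Z$ with blocks as in Algorithm 2, define $L(Z)\in\mathbb R^n$ by
$$L(Z)_i=a\,x_i^TZ_1x_i+b\,x_i^TZ_2+c\,Z_4.$$
The map $L$ is linear, takes values in $\operatorname{range}(\bar X)$, and satisfies $L(Z^*)=\bar X\bar w^*$. For $v=(w,1)$ we have $L(vv^T)=g(Xw)$.

Every network output therefore lies in $\operatorname{range}(\bar X)$, which gives the upper bound $J(\bar X\bar w^*)$. Conversely, any decomposition $Z^*=\sum_j\gamma_jv_jv_j^T$ with $v_j=(w_j,1)$ gives neurons $(w_j,\gamma_j)$ that attain it. If every $d_j\ne0$, rescaling the eigenvectors gives such a decomposition, namely the output of Algorithm 2.

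Suppose instead that some $d_j$ vanishes but the last column of $Z^*$ is nonzero. Then another $d_j$ is nonzero, so after rescaling there is a term $\gamma vv^T$ in which $\gamma\ne0$ and $v$ ends in $1$. Let $\alpha uu^T$ be a term in which $\alpha\ne0$ and $u$ ends in $0$. Choose $s\ne t$ with $st=-\alpha/\gamma$. Expanding shows that
$$\gamma vv^T+\alpha uu^T=\frac{\gamma t}{t-s}(v+su)(v+su)^T-\frac{\gamma s}{t-s}(v+tu)(v+tu)^T.$$
Both new vectors end in $1$, and both coefficients are nonzero. Repeating this exchange removes every vector that ends in $0$ and keeps the number of terms equal to $\operatorname{rank}Z^*$. $\square$

*Proof of Proposition 3.3.* Choose one nonzero sample $x_i$ on each line through the origin that contains one, and let $\mathcal I$ be the set of chosen indices.

For $i\in\mathcal I$, take $p_i\perp x_i$ with $x_l^Tp_i\ne0$ for every sample $x_l$ off the line $\mathbb Rx_i$. To find it, project $(1,s,\dots,s^{d-1})$ onto $x_i^\perp$. Each of these products is then a nonzero polynomial in $s$ of degree less than $d$, so one of $s=1,\dots,nd$ works.

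Choose $\varepsilon_i>0$ with $\varepsilon_i|x_l^Tx_i|<|x_l^Tp_i|$ for all these $l$. The gates $p_i\pm\varepsilon_ix_i$ are generic. Their masks $D_i^\pm$ agree off the line and are opposite at the nonzero samples on it. Hence
$$z_i=(D_i^+-D_i^-)Xx_i/\|x_i\|^2$$
has entry $|\lambda|$ at each sample $\lambda x_i$, and entry $0$ off the line. It follows that $|Xw|=\sum_{i\in\mathcal I}|x_i^Tw|\,z_i$ for every $w$.

Finally, pick one of these gates, say $h$, and add $-h$ to the list. Then $Xw=(D(h)+D(-h))Xw$. Both $Xw$ and $|Xw|$ lie in $\operatorname{range}(\bar X)$, and so does their average $(Xw)_+$. This is (5), and the rest of the proof of Theorem 3.1 applies unchanged. $\square$

*Existence of a multiclass FLDA solution.* Put $q=K-1$. Since $\sum_kn_k(\mu_k-\mu)=0$, the rank of $S_B$ is at most $q$. If it is smaller, then $J$ vanishes identically and every $\bar W$ is optimal. So assume the rank is $q$.

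By a congruence, reduce $S_B+S_W$ to block form $\operatorname{Diag}(I,0)$. Both matrices are positive semidefinite, so both vanish outside the identity block. Orthogonally diagonalizing $S_B$ on that block diagonalizes $S_W$ too. We obtain an invertible $T$ with
$$T^TS_BT=\operatorname{Diag}(b_1,\dots,b_q,0,\dots,0),\qquad T^TS_WT=\operatorname{Diag}(s_1,s_2,\dots),$$
where $b_i>0$ and $s_i\ge0$.

Given $\bar W$, let $A$ be the top $q\times q$ block of $T^{-1}\bar W$. Then
$$\det(\bar W^TS_B\bar W)=\det(A)^2\prod_{i\le q}b_i,\qquad\bar W^TS_W\bar W\succeq A^T\operatorname{Diag}(s_1,\dots,s_q)A.$$
The determinant is monotone on positive semidefinite matrices, so $J(\bar X\bar W)\le\prod_{i\le q}b_i\big/\prod_{i\le q}s_i$. The first $q$ columns of $T$ attain this value. If $S_W$ is invertible, they are the leading eigenvectors of $S_W^{-1}S_B$. $\square$

*Proof of Theorems 4.1 and 4.2.* Each column of $F(\theta)$ is the output of a scalar network, so it lies in $\operatorname{range}(\bar X)$ by the binary upper bound. Thus $F(\theta)=\bar X\bar W$ for some $\bar W$, and $J(F(\theta))\le J(\bar X\bar W^*)$.

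The binary recovery steps, including formula (4), never use the optimality of the vector being decomposed. Applied to column $k$, they produce a scalar network with output $\bar X\bar w_k^*$. The combined network therefore outputs $\sum_k\bar X\bar w_k^*e_k^T=\bar X\bar W^*$. It attains the bound with the stated number of neurons, and adding zero neurons covers every larger width. $\square$
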